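\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\Oo}{\Omega_{\rm obs}}
\newcommand{\POo}{\mathcal{P}_{\Oo}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\PT}{\mathcal{P}_{T}}
\newcommand{\PTp}{\mathcal{P}_{T^\perp}}
\newcommand{\tp}{\intercal}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{\bf Stable Matrix Completion with Outliers:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the stable recovery theorem of Wong and Lee for matrices with
missing, noisy and outlying entries. That theorem bounds the errors in the recovered
outliers and in the recovered low rank matrix. We prove the bound for the outliers in
full. The bound for the low rank matrix is false as stated, as we show by a
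counterexample. We prove it with an additional factor of order $\sqrt{\mu r}$, where
$r$ is the rank and $\mu$ is the incoherence parameter, and no smaller power of
$\mu r$ will do. The proof of these bounds uses no dual certificate. It rests on one
sampling inequality for the entrywise $\ell_1$ norm, allows outliers of arbitrary
signs, and needs only an order of $\mu rn\log n$ observations.

\medskip\noindent
{\it Keywords: contraction principle, nuclear norm, principal component pursuit,
stable recovery}

\noindent
{\it Running title: Stable Matrix Completion with Outliers}
\end{abstract}

\section{Introduction}
Robust matrix completion seeks a low rank matrix from a sample of its entries, when all
of these entries carry noise and some are grossly wrong. A standard estimator minimizes
the nuclear norm of a low rank component plus a multiple of the $\ell_1$ norm of an
outlier component. \citet{WL17} connect this estimator to the Huber loss. Their main
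theorem asserts that it is stable in the sense of \citet{CP10}: its error is at most an
explicit multiple of the noise level.

The theory of this estimator has been built on dual certificates. For noiseless data,
\citet{CLMW11} construct one by combining the golfing scheme of \citet{Gross11} with a
least squares correction and a reduction to random outlier signs. \citet{Li13} uses
golfing without the least squares correction and reaches $\mu rn\log^2n$ observations;
see also \citet{CJSC13}. \citet{Zhou10} deduce stability from a certificate when all
entries are observed. \citet{WL17} follow this route with missing entries, and import
the certificate of \citet{CLMW11}. As \citet{CFMY21} point out, their argument thereby
relies on random signs and on a constant sampling rate. In the absence of outliers,
\citet{Hariri26} and \citet{Yan26} recently constructed certificates from
$\mu rn\log n$ observations, under a weaker incoherence condition than the one used here.

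The main contribution of this paper is a direct proof of stability. It needs no
certificate, no splitting of the sample, no reduction to random signs and no bound on
the sampling operator restricted to the tangent space. One lemma, applied once to the
observed set and once to the outlier set, replaces all of them. Its only external
inputs are symmetrization and contraction, the scalar Bernstein inequality, and the
norm of a random matrix with i.i.d.\ entries.

The closest argument that we know is due to \citet{GLM26}, who study a nonconvex
problem with no missing entries. They bound the same $\ell_1$ empirical process by
generic chaining, but only on the tangent space, for ranks up to about $\sqrt n$ and
outlier rates of order $1/\log n$. Symmetrization and contraction are themselves
familiar in matrix completion with bounded entries \citep{NW12,KLT17,EvdG18}. What we
add is a choice of norm under which they control all matrices at once.

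We do not prove the theorem of \citet{WL17} verbatim, because one of its two
inequalities is false. The second contribution of this paper is a counterexample. It
also shows that our replacement for that inequality can be attained, up to logarithmic
factors.

Section~\ref{sec:model} describes the model and the original statement.
Section~\ref{sec:thm} gives our two theorems, and Section~\ref{sec:con} concludes.
Both proofs are in the appendix, and they can be read independently.

\section{Matrix Completion with Noise and Outliers}\label{sec:model}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and
nuclear norms, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the entrywise norms. For a
set $\Lambda$ of positions, $\mathcal P_\Lambda$ sets the entries outside $\Lambda$ to
zero. The letters $c$ and $C$ denote positive numerical constants that may change from
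line to line.

Fix $L_0\in\R^{n\times n}$, where $n\ge3$, with rank $r\ge1$ and compact singular value
decomposition $U\Sigma V^\tp$. The incoherence condition with parameter $\mu\ge1$ reads
\begin{equation}\label{eq:inc}
\max_i\|U^\tp e_i\|^2\le\frac{\mu r}{n},\qquad
\max_i\|V^\tp e_i\|^2\le\frac{\mu r}{n},\qquad
\|UV^\tp\|_\infty\le\frac{\sqrt{\mu r}}{n}.
\end{equation}
The observed set $\Oo$ is a uniformly random set of $m=p_0n^2$ positions. Each of them
joins the outlier set $\Omega$ independently with probability $\tau$. The outlier matrix
$S_0'=\POo S_0$ is supported on $\Omega$, and the data $X$ satisfy
\begin{equation}\label{eq:noise}
\|\POo(X-L_0-S_0)\|_F\le\delta.
\end{equation}
With $\lambda=1/\sqrt{np_0}$, the estimator $(\hat L,\hat S)$ is a solution of
\begin{equation}\label{eq:prog}
\underset{L,S}{\mbox{minimize}}\quad\|L\|_*+\lambda\|S\|_1
\qquad\mbox{subject to}\quad\|\POo(X-L-S)\|_F\le\delta.
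\end{equation}

Theorem~2 of \citet{WL17}, in the numbering of the arXiv version, assumes
\eqref{eq:inc} and
\begin{equation}\label{eq:WLhyp}
r\le\rho_rn\mu^{-1}(\log n)^{-2},\qquad\tau\le\tau_s,
\end{equation}
where $\rho_r$ and $\tau_s$ are positive numerical constants and $p_0>0$ stays fixed as
$n$ grows. It asserts that, with probability $1-O(n^{-10})$, every $X$ satisfying
\eqref{eq:noise} gives
\begin{align}
\|\hat L-L_0\|_F&\le\Big\{2+8\sqrt n\big(1+\sqrt{8/p_0}\big)\Big\}\,\delta,
\label{eq:WLL}\\
\|\hat S-S_0'\|_F&\le\Big\{2+8\sqrt n\big(1+\sqrt{8/p_0}\big)\Big\}\sqrt{np_0}\,\delta.
\label{eq:WLS}
\end{align}

\section{Theoretical Properties}\label{sec:thm}
This section establishes \eqref{eq:WLS}, corrects \eqref{eq:WLL}, and shows that the
correction is needed.

\subsection{Stable Recovery}
\begin{thm}[Stable Recovery]\label{thm:stable}
There are numerical constants $\varepsilon\in(0,1)$ and $C$ with the following property.
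Assume \eqref{eq:inc} and
\begin{equation}\label{eq:hyp}
\mu r\log n\le\varepsilon^2np_0,\qquad\tau\le\varepsilon^2.
\end{equation}
Then, with probability at least $1-n^{-10}$, simultaneously for all $S_0'$ supported on
$\Omega$ and all $X$ and $\delta\ge0$ satisfying \eqref{eq:noise}, every solution of
\eqref{eq:prog} obeys
\[
\|\hat L-L_0\|_F\le C\sqrt{\frac{\mu rn}{p_0}}\,\delta
\qquad\mbox{and}\qquad
\|\hat S-S_0'\|_F\le(2+4n\sqrt{p_0})\,\delta.
\]
\end{thm}
Appendix~\ref{app:stable} contains the proof.

Theorem~\ref{thm:stable} covers the whole range \eqref{eq:WLhyp}, with
$\tau_s=\varepsilon^2$ and any $\rho_r$. Indeed, \eqref{eq:hyp} then holds once
$p_0\log n\ge\rho_r/\varepsilon^2$, and smaller $n$ are absorbed by the term
$O(n^{-10})$. Since $np_0\ge1$, the bound for $\hat S$ implies \eqref{eq:WLS},
constants included. The bound for $\hat L$ has the order of \eqref{eq:WLL} when $\mu r$
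is bounded. In addition, $p_0$ may be as small as a multiple of $\mu r\log n/n$, and the
values of the outliers may be chosen after $\Oo$ and $\Omega$ are revealed.

\subsection{Necessity of the Additional Factor}
\begin{thm}[Counterexample]\label{thm:counter}
Let $p_0=1$ and $S_0=0$. For infinitely many $n$, there exist a matrix $L_0$ satisfying
\eqref{eq:inc} with $\mu=41\log n$ and $r\le Cn(\log n)^{-4}$, a number $\delta>0$, and
a matrix $X$ with $\|X-L_0\|_F<\delta$, such that \eqref{eq:prog} has a unique solution
and
\[
\|\hat L-L_0\|_F\ge\frac{cn}{(\log n)^8}\,\delta.
\]
\end{thm}
Appendix~\ref{app:counter} contains the proof.

For large $n$ these instances satisfy \eqref{eq:WLhyp} with $\tau=0$, whatever $\rho_r$
and $\tau_s$ are. They violate \eqref{eq:WLL}, whose right side is at most
$33\sqrt n\,\delta$ when $p_0=1$. As $\|X-L_0\|_F$ is strictly below $\delta$, the same
data serve for $\tau>0$ and any sufficiently small $S_0$. Since $\mu r\le n$, they also
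show that $\sqrt{\mu r}$ in Theorem~\ref{thm:stable} cannot be replaced by
$(\mu r)^\alpha$ for any $\alpha<1/2$.

The original proof breaks down at Lemma~4 of \citet{WL17}. Written out, that lemma says
\[
\frac{1+\lambda^2}{4}\,\|\POo(L+S)\|_F^2\le\frac12\big(\|L\|_F^2+\lambda^2\|S\|_F^2\big),
\]
which fails for $L=0$, $S=\POo S\ne0$ and $\lambda<1$. The correct constant is of order
$\lambda^{-2}$. With it, their calculation gives an error of order $n\delta$ for
$\hat L$, as in \citet{Zhou10}. Under \eqref{eq:hyp}, the bound of
Theorem~\ref{thm:stable} is always at most $Cn\delta/\sqrt{\log n}$.

\section{Concluding remarks}\label{sec:con}
The stability of \eqref{eq:prog} follows from a single comparison between the sampled
and the full $\ell_1$ norm. Taking $\delta=0$ gives exact recovery by principal component
pursuit with missing entries. Our counterexample has $p_0=1$ and nearly maximal rank. We
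have not determined the worst case error for $p_0<1$ or for smaller ranks, nor whether
the particular constants in \eqref{eq:WLL} are valid when $\mu r$ is bounded.

\appendix
\section{Technical Details}

\subsection{Proof of Theorem~\protect\ref{thm:stable}}\label{app:stable}
The proof consists of one lemma, one proposition and a comparison of objective values.
Put $s=\log n>1$ and $\|Z\|_{L^s}=(\mathbb E|Z|^s)^{1/s}$. Let the $\xi_{ij}$ be
Bernoulli$(q)$ variables and the $\sigma_{ij}$ uniform signs, all independent, and let
$R=(\sigma_{ij}\xi_{ij})\in\R^{n\times n}$. We use three standard facts.
\begin{itemize}
\item[(F1)] For every bounded set $\mathcal B$ of matrices,
\[
\Big\|\sup_{H\in\mathcal B}\Big|\sum_{i,j}(\xi_{ij}-q)|H_{ij}|\Big|\Big\|_{L^s}
\le2\Big\|\sup_{H\in\mathcal B}\Big|\sum_{i,j}\sigma_{ij}|\xi_{ij}H_{ij}|\Big|\Big\|_{L^s}
\le4\Big\|\sup_{H\in\mathcal B}|\langle R,H\rangle|\Big\|_{L^s}.
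\]
The first step is symmetrization. The second is the contraction principle
\citep[Theorem~4.12]{LT91} for the map $x\mapsto|x|$, applied conditionally on $\xi$.
\item[(F2)] $\mathbb P(\|R\|>3\sqrt{nq}+t)\le2ne^{-ct^2}$ for $t\ge0$. This is
Corollary~3.12 of \citet{BvH16} for the symmetric dilation of $R$. By integration,
$\|R\|$ has $L^s$ norm at most $C\sqrt{nq+s}$.
\item[(F3)] Let $Z$ be a sum of independent centered variables bounded in absolute value
by $M$, with total variance at most $v$. Then $\|Z\|_{L^s}\le C(\sqrt{vs}+Ms)$. This is
the integrated form of Bernstein's inequality
$\mathbb P(|Z|>\sqrt{2vt}+Mt)\le2e^{-t}$.
\end{itemize}

Let $\PTp H=(I-UU^\tp)H(I-VV^\tp)$, so that $\PT H=H-\PTp H$ is the orthogonal
projection onto the tangent space $T$ at $L_0$. By \eqref{eq:inc},
\begin{equation}\label{eq:nu}
\|\PT(e_ie_j^\tp)\|_F^2=1-(1-\|U^\tp e_i\|^2)(1-\|V^\tp e_j\|^2)\le\nu:=2\mu r/n.
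\end{equation}
Finally, put $\ell=\mu r\log n$, and note that $\ell\ge s$.

\begin{lem}\label{lem:sample}
There is a numerical constant $C_0\ge1$ such that the following holds. If $\Lambda$
contains each position independently with probability $q$, then with probability at
least $1-n^{-13}$, for all $H$,
\[
\Big|\|\mathcal P_\Lambda H\|_1-q\|H\|_1\Big|
\le C_0\sqrt{nq+\ell}\,\Big(\|\PTp H\|_*+\frac{\sqrt\ell}{n}\|H\|_1\Big).
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $\mathcal B$ be the unit ball of the norm in parentheses, and let $Z$ be the supremum
of the left side over $\mathcal B$. For $H\in\mathcal B$,
\[
|\langle R,H\rangle|=|\langle R,\PTp H\rangle+\langle\PT R,H\rangle|
\le\|R\|+\frac{n}{\sqrt\ell}\|\PT R\|_\infty.
\]
The $(i,j)$ entry of $\PT R$ is
$\sum_{k,l}\langle\PT(e_ie_j^\tp),\PT(e_ke_l^\tp)\rangle R_{kl}$. By \eqref{eq:nu}, its
terms are bounded by $\nu$, and its variance is $q\|\PT(e_ie_j^\tp)\|_F^2\le q\nu$.
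Taking a maximum over $n^2$ entries costs a factor $n^{2/s}=e^2$ in $L^s$. Hence (F3)
and $\nu s=2\ell/n$ give
\[
\big\|\,\|\PT R\|_\infty\big\|_{L^s}\le C(\sqrt{q\nu s}+\nu s)
\le C\frac{\sqrt\ell}{n}\sqrt{nq+\ell}.
\]
Now (F1) and (F2) yield $\|Z\|_{L^s}\le C\sqrt{nq+\ell}$. By Markov's inequality,
$Z>e^{13}\|Z\|_{L^s}$ has probability at most $e^{-13s}=n^{-13}$.
\end{proof}

Fix $\varepsilon=1/(24C_0)$. To a matrix $H$ we attach the three numbers
\[
a=\|\PTp H\|_*,\qquad b=\lambda p_0\|H\|_1=\sqrt{p_0/n}\,\|H\|_1,\qquad
g=a+\lambda\|\POo H\|_1.
\]
Condition \eqref{eq:hyp} gives $(\sqrt\ell/n)\|H\|_1\le\varepsilon b$.

\begin{prop}\label{prop:event}
Assume \eqref{eq:inc} and \eqref{eq:hyp}. With probability at least $1-n^{-10}$, every
$H$ satisfies
\begin{equation}\label{eq:event}
\varepsilon b\le g/6\qquad\mbox{and}\qquad\lambda\|\PO H\|_1\le g/6.
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:event}]
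Suppose first that positions are observed independently with probability $p_0$. Apply
Lemma~\ref{lem:sample} to $\Oo$ with $q=p_0$, and to $\Omega$ with $q=\tau p_0$. By
\eqref{eq:hyp}, $\lambda\sqrt{nq+\ell}$ is at most $2$ in the first case and at most
$2\varepsilon$ in the second. The first application gives
\[
b\le\lambda\|\POo H\|_1+2C_0(a+\varepsilon b)\le2C_0g+b/2.
\]
Thus $b\le4C_0g$, that is, $\varepsilon b\le g/6$. The second then gives
\[
\lambda\|\PO H\|_1\le\varepsilon^2b+2C_0\varepsilon(a+\varepsilon b)
\le\frac{g}{144}+\frac1{12}\cdot\frac{7g}{6}\le\frac g6.
\]
The model of Section~\ref{sec:model} is obtained by conditioning on $|\Oo|=m$. This event
has probability at least $1/(n^2+1)$, because $m$ is the mode of the binomial
distribution of $|\Oo|$. So the probability of failure is at most
$2(n^2+1)n^{-13}\le n^{-10}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
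Work on the event of Proposition~\ref{prop:event}, and take $H=\hat L-L_0$. By
optimality, $\hat S$ vanishes outside $\Oo$. Hence
\begin{equation}\label{eq:S}
\hat S=S_0'-\POo H+E,\qquad\mbox{where}\quad E=\POo(\hat L+\hat S-L_0-S_0).
\end{equation}
Both $(\hat L,\hat S)$ and $(L_0,S_0')$ are feasible, so $\|E\|_F\le2\delta$ and
$\lambda\|E\|_1\le2\lambda\sqrt m\,\delta=2\sqrt n\,\delta$. As $S_0'$ is supported on
$\Omega$, the triangle inequality gives
\[
\lambda\|\hat S\|_1\ge\lambda\|S_0'\|_1+\lambda\|\POo H\|_1-2\lambda\|\PO H\|_1
-2\sqrt n\,\delta.
\]
Choose $W\in T^\perp$ with $\|W\|\le1$ and $\langle W,H\rangle=a$. Then
$\|UV^\tp+W\|\le1$, and the third part of \eqref{eq:inc} gives
\[
\|\hat L\|_*\ge\langle UV^\tp+W,L_0+H\rangle
=\|L_0\|_*+a+\langle UV^\tp,H\rangle\ge\|L_0\|_*+a-\varepsilon b.
\]
Add the last two displays. The objective at $(\hat L,\hat S)$ is at most the objective at
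$(L_0,S_0')$, so \eqref{eq:event} yields
\[
g\le\varepsilon b+2\lambda\|\PO H\|_1+2\sqrt n\,\delta\le g/2+2\sqrt n\,\delta.
\]
Therefore $g\le4\sqrt n\,\delta$. By \eqref{eq:S},
\[
\|\hat S-S_0'\|_F\le\|E\|_F+\|\POo H\|_1\le2\delta+g/\lambda\le(2+4n\sqrt{p_0})\,\delta.
\]
Lastly, expanding $H$ in the basis $e_ie_j^\tp$ and using \eqref{eq:nu} gives
$\|\PT H\|_F\le\sqrt\nu\,\|H\|_1$, as in \citet[Lemma~2]{GLM26}. Since $a\le g$ and
$b\le4C_0g$,
\[
\|H\|_F\le a+\sqrt{2\mu r/p_0}\;b\le28\,C_0\sqrt{\mu rn/p_0}\;\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\protect\ref{thm:counter}}\label{app:counter}
We construct a sparse matrix that \eqref{eq:prog} treats as outliers, although it lies
very close to the tangent space. The following lemma supplies the required cancellation.

\begin{lem}\label{lem:tree}
Let $K\ge6$ and $N\ge1+K+K^2$ be integers. There exist $A,B,D\in\R^{N\times N}$, with $D$
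diagonal and nonnegative, such that:
\begin{itemize}
\item[(a)] $\|A\|,\|B\|\le\sqrt2$, and all rows of $A$ and $B$ have length at most $1$;
\item[(b)] $(AB^\tp)_{vv}=3/K$ whenever $D_{vv}>0$, and all other entries of $AB^\tp$
have absolute value at most $2/K$;
\item[(c)] $\|D\|_F\ge1$ and $\|A^\tp DB\|_F\le68/K^2$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Take a tree whose root $o$ has $K$ children, each of which has $K$ children. Write $v'$
for the parent of $v$. Assign unit vectors $f_v\in\R^N$ to the vertices, so that distinct
siblings have inner product $-1/(K-1)$ and all other distinct pairs are orthogonal. Each
family of siblings is then a regular simplex with sum zero. Let $F_h$ be the sum of
$f_vf_v^\tp$ over the vertices of depth $h$. The matrices $F_0,F_1,F_2$ have orthogonal
ranges and norms at most $K/(K-1)$, and $F_2$ has rank $K(K-1)$. In particular,
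$\|F_2\|_F\le\sqrt2K$. Put
\[
x_o=y_o=\sqrt3f_o,\qquad x_v=2f_v+f_{v'},\quad y_v=2f_v-f_{v'}\quad(v\ne o).
\]
Let $A$ and $B$ have rows $x_v^\tp/\sqrt K$ and $y_v^\tp/\sqrt K$. Let $D_{vv}$ equal
$1$, $3/K$ and $12/K^2$ at depths $0$, $1$ and $2$. Pad the three matrices with zeros.

Cross terms cancel within each family, so
\[
KA^\tp A=KB^\tp B=(K+3)F_0+(K+4)F_1+4F_2.
\]
The right side has norm at most $K(K+4)/(K-1)\le2K$. Together with
$\|x_v\|^2=\|y_v\|^2\le5$, this proves (a). The same cancellation gives
\[
KA^\tp DB=3F_0+\frac3K(4F_1-KF_0)+\frac{12}{K^2}(4F_2-KF_1)=\frac{48}{K^2}F_2,
\]
which proves (c). For (b), note that $\langle x_v,y_v\rangle=3$ for every $v$. If
$v\ne w$ have the same depth, then $|\langle x_v,y_w\rangle|\le4/(K-1)+1\le2$. If their
depths differ, at most one term in the expansion of $\langle x_v,y_w\rangle$ is nonzero,
and its absolute value is at most $2$.
\end{proof}

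To obtain incoherence we pass to matrices that are constant on blocks, a device also used
in the lower bound of \citet{CT10}. We then make the noise small relative to $L_0$. This
is the regime in which \citet{KS21} found matrix completion to be badly conditioned.

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Let $K$ be large, and put
\[
k=3\lceil(\log K)^4\rceil,\qquad N=\tfrac43K^2k,\qquad n=3Nk=(2Kk)^2,\qquad
\eta=3\sqrt{(\log N)/N}.
\]
Then $\lambda=1/(2Kk)$ and $\eta\le1/(3K)$, and $k$ is of order $(\log n)^4$. Take
$A,B,D$ from Lemma~\ref{lem:tree}.

\medskip\noindent{\it Step 1: the singular spaces.}
Let $G$ be a uniformly random $N\times N$ orthogonal matrix. For fixed vectors $x,y$ of
length at most $1$, the spherical cap bound \citep[Lemma~2.2]{Ball97} gives
$\mathbb P(|x^\tp Gy|>\eta)\le2e^{-N\eta^2/2}=2N^{-9/2}$. By a union bound, there are
orthogonal $G_1,G_2$ such that all entries of $AG_2^\tp$, $G_1B^\tp$ and $G_1G_2^\tp$ are
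at most $\eta$ in absolute value. By (a), the $2N\times N$ matrices
\[
\tilde A=\begin{pmatrix}A\\G_1\end{pmatrix},\qquad
\tilde B=\begin{pmatrix}B\\G_2\end{pmatrix}
\]
have all their singular values in $[1,\sqrt3]$. Let the columns of
$U_1,V_1\in\R^{2N\times N}$ be orthonormal bases of $\ker\tilde A^\tp$ and
$\ker\tilde B^\tp$. After a random rotation of these bases, we may likewise assume
$\|U_1\|_\infty,\|V_1\|_\infty\le\eta$.

Let $z=k^{-1/2}(1,\dots,1)^\tp\in\R^k$ and $\tilde D=\mathrm{diag}(D,0)\in\R^{2N\times2N}$.
Define
\begin{align*}
\hat U&=\begin{pmatrix}U_1&0\\0&I_N\end{pmatrix}\otimes z,&
\hat V&=\begin{pmatrix}0&V_1\\I_N&0\end{pmatrix}\otimes z,\\
W&=\frac16\begin{pmatrix}\tilde A\tilde B^\tp&0\\0&0_N\end{pmatrix}\otimes zz^\tp,&
\hat S&=\begin{pmatrix}\tilde D&0\\0&0_N\end{pmatrix}\otimes zz^\tp.
\end{align*}
The matrices $\hat U$ and $\hat V$ have $r=2N=2n/(3k)$ orthonormal columns. Their squared
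row lengths are at most $1/k=3N/n$, and
\[
\hat U\hat V^\tp=\begin{pmatrix}0&U_1\\V_1^\tp&0\end{pmatrix}\otimes zz^\tp,\qquad
\|\hat U\hat V^\tp\|_\infty\le\frac\eta k=\frac{9\sqrt{N\log N}}{n}.
\]
So they satisfy \eqref{eq:inc}, with strict inequalities, for $\mu=41\log n$.

In the rest of this proof, $T$ is the tangent space defined by $\hat U$ and $\hat V$. By
construction, $W\in T^\perp$ and $\|W\|\le1/2$. Moreover,
$I-U_1U_1^\tp=\tilde A(\tilde A^\tp\tilde A)^{-1}\tilde A^\tp$ with
$\|\tilde A(\tilde A^\tp\tilde A)^{-1}\|\le1$, and similarly for $V_1$ and $\tilde B$.
Hence (c) gives
\begin{equation}\label{eq:near}
\|\hat S\|_F\ge1,\qquad
\|\PTp\hat S\|_F\le\|\tilde A^\tp\tilde D\tilde B\|_F=\|A^\tp DB\|_F\le68/K^2.
\end{equation}
Put $Y=\hat U\hat V^\tp+W$, so that $\|Y\|=1$. The two summands have disjoint supports.
By (b) and $\eta\le1/(3K)$, we have $Y_{ij}=\lambda$ on the support of $\hat S$ and
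$|Y_{ij}|\le2\lambda/3$ elsewhere. As $W$ has rank $N$, we also have
$\|W\|_F\le\sqrt N/2\le\|Y\|_F/2$.

\medskip\noindent{\it Step 2: the data and the solution.}
For $t>0$, set
\[
\delta=200/K^2,\qquad\gamma=\delta/\|Y\|_F,\qquad\hat L=t\hat U\hat V^\tp,\qquad
X=\hat L+\hat S+\gamma Y.
\]
The pair $(\hat L,\hat S)$ is feasible. It is optimal because every feasible $(L,S)$
satisfies
\[
\|L\|_*+\lambda\|S\|_1\ge\langle Y,L+S\rangle\ge\langle Y,X\rangle-\delta\|Y\|_F
=\langle Y,\hat L+\hat S\rangle=\|\hat L\|_*+\lambda\|\hat S\|_1.
\]
Suppose that equality holds throughout. Then $L+S=\hat L+\hat S$, the support of $S$ lies
in that of $\hat S$, and $\langle Y,L\rangle=\|L\|_*$. Since $\|W\|<1$, the last identity
puts the columns of $L$ in the range of $\hat U$. A nonzero column of $S-\hat S=\hat L-L$
would thus lie in this range and be supported on a single block $v$ with $D_{vv}>0$. It
would be a multiple of $e_v\otimes z$ with $\tilde A^\tp e_v=0$, which contradicts (b).
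So the solution is unique.

\medskip\noindent{\it Step 3: the true matrix.}
Write $\PT(\hat S+\gamma Y)=Q_1\hat V^\tp+\hat UQ_2^\tp$, where
$Q_1,Q_2\in\R^{n\times r}$ do not depend on $t$, and define
\[
L_0=t\,(\hat U+Q_1/t)(\hat V+Q_2/t)^\tp.
\]
For large $t$ this matrix has rank $r$. As $t\to\infty$, its matrices $UU^\tp$, $VV^\tp$
and $UV^\tp$ converge to $\hat U\hat U^\tp$, $\hat V\hat V^\tp$ and $\hat U\hat V^\tp$.
Hence it satisfies \eqref{eq:inc} for large $t$. Furthermore,
$X-L_0=\PTp\hat S+\gamma W-Q_1Q_2^\tp/t$, so \eqref{eq:near} gives
\[
\|X-L_0\|_F\le68/K^2+\delta/2+\|Q_1Q_2^\tp\|_F/t<\delta
\]
for large $t$. Finally, $\hat L-L_0=(X-L_0)-\gamma Y-\hat S$, and therefore
\[
\|\hat L-L_0\|_F\ge1-2\delta\ge\frac12=\frac{K^2}{400}\,\delta
=\frac{n}{1600k^2}\,\delta\ge\frac{cn}{(\log n)^8}\,\delta.\qedhere
\]
\end{proof}

\end{document}
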